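# The Tuning-Free GMM Kernel Simulates All Feature-Wise Tuned RBF Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Li observed that the generalized min-max (GMM) kernel, which has no parameter, beats the best-tuned radial basis function (RBF) kernel on most of a large collection of datasets. We prove a comparison of the two kernels that holds for every dataset in every dimension $D$.

We allow the RBF kernel far more tuning than usual. Each feature may have its own bandwidth and its own nonlinear transformation, of steepness at most $\Gamma$, and the Gaussian profile may be replaced by a mixture of Gaussians. If one such kernel separates the data with margin $B^{-1/2}$, then the GMM kernel separates them with margin at least
$$\exp\big(-O(\log^4 B\,\log^3(B\Gamma D))\big).$$
All these classifiers can therefore be learned in quasi-polynomial time without any tuning, either with the GMM kernel or with a linear method on hashed data.

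A quasi-polynomial loss is unavoidable, for GMM and for every other fixed kernel. The reverse simulation fails: there is a dataset with inverse-polynomial GMM margin on which every rotation-invariant kernel has exponentially small margin.

The main tool is a uniform approximation of a sum of $N$ Gaussian bumps by a single ratio of two functions with only polylogarithmic interaction order.

## 1 Introduction

Much of the work in training a kernel SVM goes into tuning the kernel. A single bandwidth can be found by grid search. One bandwidth per feature [5] is statistically affordable [18], but it leads to a nonconvex search in $D$ variables. Choosing a transformation of each feature makes the search infinite-dimensional.

Li [11] proposed the GMM kernel, which has nothing to tune and can be linearized by hashing. It outperformed the best of 58 RBF bandwidths on most of more than 50 datasets, and similar results were later reported for regression [13]. The theory in [11, 12] concerns the variance of hashing and the limit of a single kernel value under a data model. It does not say which classifiers the GMM kernel can express, or how much can be lost by not tuning. We answer this question without a data model.

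### 1.1 The GMM Kernel

The data vectors lie in
$$\mathcal X=\{x\in\mathbb R^D:\ \|x\|_\infty\le 1\le \|x\|_1\}.$$
This set contains the unit $l_2$ sphere, the unit $l_1$ sphere and $\{\pm1\}^D$. Let $\tilde u\in\mathbb R^{2D}$ list the positive and negative parts of the entries of $u$. Then
$$I(u,v)=\sum_{i=1}^{2D}\min(\tilde u_i,\tilde v_i),\qquad 
GMM(u,v)=\frac{\sum_i\min(\tilde u_i,\tilde v_i)}{\sum_i\max(\tilde u_i,\tilde v_i)}=\frac{I(u,v)}{\|u\|_1+\|v\|_1-I(u,v)}. \tag{1}$$
Generalized consistent weighted sampling (GCWS) [11], built on [8, 14], is a random hash $u\mapsto(i^*,t^*)$ with collision probability exactly $GMM(u,v)$.

### 1.2 Tuned Kernels

Let $\Gamma\ge1$. We call $K$ a **$\Gamma$-tuned kernel** if
$$K(u,v)=G\Big(\sum_{i=1}^D\|T_i(u_i)-T_i(v_i)\|^2\Big), \tag{2}$$
where:

- each $T_i$ maps $[-1,1]$ into a Hilbert space, with $\|T_i(a)-T_i(a')\|^2\le\Gamma|a-a'|$;
- $G(t)=\int e^{-st}\mu(ds)$ for a probability measure $\mu$ on $[0,\infty)$, with $G(t)\ge1-\sqrt t$.

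The RBF kernel $e^{-\gamma(1-\langle u,v\rangle)}$ on unit vectors, used in [11], is $\Gamma$-tuned for $\gamma\le\Gamma$. So is $\exp(-\frac12\sum_i\gamma_i(u_i-v_i)^2)$ for any $\gamma_i\in[0,\Gamma]$, which includes feature selection. The class also contains the $l_1$ and $l_2$ Laplace kernels, the rational quadratic kernels, and the Matérn kernels of smoothness at least $1/2$. Each feature may first be passed through its own Lipschitz function, with $\Gamma$ adjusted accordingly.

### 1.3 Margins

A dataset $S$ is any subset of $\mathcal X\times\{\pm1\}$, finite or infinite. For a kernel $K$ with $K(x,x)\le1$, let $\|\cdot\|_K$ be the norm of its reproducing kernel Hilbert space, and put
$$B_K(S)=\inf\big\{\|f\|_K^2:\ \text{for some } b\in\mathbb R,\ \ y(f(x)+b)\ge1\ \text{ for all }(x,y)\in S\big\}.$$
This is the inverse squared margin of the SVM. It is the standard quantity that bounds the sample size of the SVM and the number of mistakes of the kernel perceptron.

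## 2 From Tuned Kernels to the GMM Kernel

Throughout, $C$ and all constants in $O(\cdot)$ are absolute.

**Theorem 1.** *Let $K$ be $\Gamma$-tuned, let $\|f\|_K^2\le B$ with $B\ge2$, and let $b\in\mathbb R$. There is a function $h$ with*
$$\|h\|_{GMM}^2\le B^*:=\exp\big(C\log^4B\,\log^3(B\Gamma D)\big) \tag{3}$$
*such that, for all $x\in\mathcal X$ and $y\in\{\pm1\}$,*
$$y(f(x)+b)\ge1\quad\Longrightarrow\quad y\,h(x)\ge1 .$$
*For the Gaussian profile $G(t)=e^{-t}$, the exponent 3 in (3) can be replaced by 2.*

The conclusion is pointwise. Under every data distribution, $h$ violates the margin no more often than $f+b$ does. If $f+b$ separates a stream of examples with margin, then Novikoff's bound shows that the GMM perceptron makes at most $B^*$ mistakes on it. Each prediction costs $O(DB^*)$ operations. The algorithm is told nothing about $G$, the maps $T_i$, $\Gamma$ or $B$.

To our knowledge, no quasi-polynomial bound was known even for the RBF kernel with one bandwidth per feature. Kothari and Livni [10] showed how to compete with kernels that depend only on norms and inner products, which excludes such bandwidths.

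The two usual methods give exponential bounds here. The first approximates $f$ uniformly by a polynomial, as in [17]. On $\{\pm1\}^D$ a single bump $e^{-\|x-z\|^2}$ is close to the AND function, so it needs degree $\Omega(\sqrt D)$ [15]. The second approximates each bump by a rational function and clears denominators [2, 9]. The degree then grows linearly with the number of bumps, which is about $B$. We avoid both costs by finding one denominator for all bumps of a given scale.

Call $\varphi(x)=\sum_i\varphi_i(x_i)$ **simple** if $|\varphi(0)|\le1$ and each $\varphi_i$ is 1-Lipschitz on $[-1,1]$. The constant 1 is simple. Given $M\ge4$, let $\mathcal P_n$ consist of the linear combinations of products of $n$ simple functions whose coefficients have $l_1$ norm at most $M^n$. Then
$$\mathcal P_n\subset\mathcal P_{n+1},\qquad \mathcal P_n\mathcal P_{n'}\subset\mathcal P_{n+n'}.$$
A combination of members of $\mathcal P_n$ with coefficient norm at most $M^a$ lies in $\mathcal P_{n+a}$.

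**Theorem 2.** *Let $0<\epsilon<1/4$, $\lambda=\log(N/\epsilon)$ and $M\ge\max(D,N/\epsilon)$. Let $T_1,\dots,T_D$ be $M$-Lipschitz maps from $[-1,1]$ into a Hilbert space. For $z_1,\dots,z_N\in[-1,1]^D$, put*
$$\operatorname{dist}(x,x')^2=\sum_i\|T_i(x_i)-T_i(x_i')\|^2,\qquad \Delta_j(x)=\operatorname{dist}(x,z_j)^2 .$$
*Let $H(t)=\int e^{-st}\nu(ds)$ for a probability measure $\nu$ on $[1,2]$, and let*
$$F=\sum_{j=1}^N\alpha_jH(\Delta_j),\qquad |\alpha_j|\le1 .$$
*Then there are $P,Q\in\mathcal P_n$ with $n=O(\lambda^4\log M)$ such that $Q\ge1$ and $|F-P/Q|\le2\epsilon$ on all of $[-1,1]^D$.*

Near each center, $F$ is close to a polynomial of low degree in the $\Delta_j$. The difficulty is to select a nearby center using only low-order interactions. We do this with additive scores whose range is only $O(\log N)$. The scores are a continuous counterpart of the partial identification of Wigderson and Yehudayoff [20], who order $N$ bit strings using $O(\log N)$ coordinates for each. Our version has to remain valid on overlapping Euclidean balls.

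**Proof of Theorem 2:** Put $r=\sqrt\lambda$ and $R=32\lambda r$. Note that $\lambda\ge1$, $M\ge4$, $0\le\Delta_j\le4DM^2\le M^4$ and $\Delta_j\in\mathcal P_4$.

*Step 1: bounded additive tests.* Call a pair $(j,l)$ *far* if $\operatorname{dist}(z_j,z_l)\ge R$. For such a pair let $v_i=T_i(z_{l,i})-T_i(z_{j,i})$ and $V=\operatorname{dist}(z_j,z_l)$. Define
$$\Phi_{jl}(x)=\frac1{V^2}\sum_{i=1}^D\operatorname{clip}\Big(\big\langle T_i(x_i)-T_i(z_{j,i}),\,v_i\big\rangle;\ 0,\ \|v_i\|^2\Big),$$
where $\operatorname{clip}(t;a,a')$ is the point of $[a,a']$ nearest to $t$. Then
$$0\le\Phi_{jl}\le1,\qquad \Phi_{jl}(z_j)=0,\qquad \Phi_{jl}(z_l)=1 .$$
By Cauchy–Schwarz, $\Phi_{jl}$ is $1/R$-Lipschitz with respect to $\operatorname{dist}$. Its $i$-th term is $M$-Lipschitz in $x_i$, so $\Phi_{jl}\in\mathcal P_1$.

*Step 2: scores.* For a real vector $c$ indexed by the far pairs, let $\psi_c=\sum c_{jl}\Phi_{jl}$ and
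$$\theta_c(x)=\psi_c(x)-\log\sum_{a=1}^Ne^{\psi_c(z_a)}-\tfrac18\|c\|_1 .$$
For each $j$, the continuous function $c\mapsto\theta_c(z_j)$ is at most $-\|c\|_1/8$ and equals $-\log N$ at $c=0$. It therefore has a maximizer $c^j$, and $\|c^j\|_1\le8\lambda$. Write $\theta_j=\theta_{c^j}$. Since $\theta_j(z_j)\in[-\lambda,0]$, we have
$$-9\lambda\le\theta_j\le8\lambda,\qquad \theta_j\text{ is }(8\lambda/R)\text{-Lipschitz},\qquad \theta_j\in\mathcal P_{O(1)}. \tag{4}$$

We claim that
$$\theta_l(z_l)\ge\theta_j(z_l)+1\qquad\text{for every far pair }(j,l). \tag{5}$$
Let $\pi$ be the distribution on the centers with weights proportional to $e^{\psi_{c^j}(z_a)}$, and let $p=E_\pi\Phi_{jl}$. Add $t$ to the $(j,l)$ entry of $c^j$ and call the result $c(t)$. Hoeffding's lemma gives $\log E_\pi e^{t\Phi_{jl}}\le tp+t^2/8$. Hence
$$\theta_{c(t)}(x)\ \ge\ \theta_j(x)+t\big(\Phi_{jl}(x)-p\big)-\frac{t^2}8-\frac{|t|}8 .$$
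At $x=z_j$ the left side is at most $\theta_j(z_j)$, by optimality of $c^j$. Letting $t\uparrow0$ shows that $p\le1/8$. Now take $x=z_l$ and $t=3$. By optimality of $c^l$,
$$\theta_l(z_l)\ge\theta_{c(3)}(z_l)\ge\theta_j(z_l)+\tfrac{21}8-\tfrac98-\tfrac38,$$
which proves (5).

Set
$$d=\lceil5000R^2\rceil,\qquad \kappa=\lceil36\lambda(4d+5)\log M\rceil,\qquad \chi_j=(10\lambda+\theta_j)^\kappa\ \ge1 .$$
Suppose that $\operatorname{dist}(x,z_l)\le r$ and that $(j,l)$ is far. By (4), each score changes by at most $1/4$ between $z_l$ and $x$. Thus $\theta_l(x)\ge\theta_j(x)+1/2$, and
$$\frac{\chi_j(x)}{\chi_l(x)}\le\Big(1-\frac1{36\lambda}\Big)^\kappa\le M^{-4d-5}. \tag{6}$$

*Step 3: local polynomials.* Let $H_d$ be the Taylor polynomial of $H$ at 0 of degree $d-1$. For $t\ge0$,
$$|H(t)-H_d(t)|\le\frac{(2t)^d}{d!}\le\Big(\frac{6t}d\Big)^d .$$
Define
$$F_j=\sum_{l:\ \operatorname{dist}(z_l,z_j)^2\le d/100}\alpha_lH_d(\Delta_l),\qquad 
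Q_j=1+\frac N\epsilon\Big(\frac{400\Delta_j}d\Big)^d .$$
We compare $F_j$ with $F$ term by term, at an arbitrary point $x$.

- If $l$ occurs in $F_j$, then $\Delta_l\le2\Delta_j+d/50\le\max(4\Delta_j,d/25)$. Its error is at most $(24\Delta_j/d)^d+(6/25)^d$.
- If $l$ does not occur and $\Delta_j\ge d/400$, its error is at most $1\le(400\Delta_j/d)^d$.
- If $l$ does not occur and $\Delta_j<d/400$, the triangle inequality gives $\Delta_l>d/400$. Its error is at most $e^{-d/400}$.

Since $d\ge400\lambda$, summing over $l$ gives
$$|F-F_j|\le Ne^{-d/400}+N(400\Delta_j/d)^d\le\epsilon\,Q_j\qquad\text{everywhere}. \tag{7}$$

*Step 4: the ratio.* Let
$$P=\sum_j\chi_jF_j,\qquad Q=\sum_j\chi_jQ_j\ge1,\qquad \bar Q=\frac{Q}{\sum_j\chi_j}\ge1 .$$
Both $P$ and $Q$ lie in $\mathcal P_n$ with $n=O(\kappa+d)=O(\lambda^4\log M)$. By (7), $|P/Q-F/\bar Q|\le\epsilon$. It remains to show that
$$|F|\,(1-1/\bar Q)\le\epsilon. \tag{8}$$

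If $x$ is at distance more than $r$ from every center, then $|F(x)|\le Ne^{-\lambda}=\epsilon$, and (8) holds.

Otherwise $\operatorname{dist}(x,z_l)\le r$ for some $l$. If $(j,l)$ is not far, then $\Delta_j\le4R^2$ and $400\Delta_j/d\le1/e$. For these $j$,
$$Q_j-1\le e^{\lambda-d}\le\frac{\epsilon}{2N}.$$
If $(j,l)$ is far, we use $Q_j\le M^{4d+2}$ together with (6). All such $j$ contribute at most $NM^{-3}\le\epsilon/(2N)$ to $\bar Q-1$. Therefore $\bar Q-1\le\epsilon/N$. Since $|F|\le N$, (8) follows. $\Box$

The next lemma is the only place in the proof of Theorem 1 where the form of the GMM kernel matters.

**Lemma 1.** *There is a function $w\ge1$ on $\mathcal X$ such that every $P\in\mathcal P_n$, $n\ge1$, satisfies*
$$\|wP\|_{GMM}^2\le2e^4D^2M^{2n}(1+2nD^2)^n .$$

**Proof of Lemma 1:** Write $K\succeq K'$ if $K-K'$ is positive semidefinite. We use three facts from [1]:

- $K\succeq K'$ implies $\|f\|_K\le\|f\|_{K'}$;
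- $\|ff'\|_{KK'}\le\|f\|_K\|f'\|_{K'}$;
- $\|f+f'\|_{K+K'}^2\le\|f\|_K^2+\|f'\|_{K'}^2$.

Let $[0,a]$ denote the segment between 0 and $a$. Then
$$I(u,v)=\sum_i\langle 1_{[0,u_i]},1_{[0,v_i]}\rangle_{L^2[-1,1]}.$$
So $I$ is a kernel, and an additive function with $\varphi(0)=0$ has $\|\varphi\|_I^2\le\sum_i\int(\varphi_i')^2$. In particular, $x\mapsto\|x\|_1$ has squared norm at most $2D$ for the kernel $I$. Every simple function has squared norm at most $1+2nD^2$ for the kernel $1+I/(nD)$.

By (1),
$$GMM(u,v)=\int_0^\infty I\,e^{\tau I}\,e^{-\tau\|u\|_1}e^{-\tau\|v\|_1}\,d\tau .$$
Each integrand is a kernel, and we keep only $\tau\in[1/D,2/D]$. On this range, comparing power series gives $e^{\tau I}\succeq e^{I/D}\succeq(1+I/(nD))^n$. Put
$$g(u)=D\int_{1/D}^{2/D}e^{-\tau\|u\|_1}d\tau\ \ge e^{-2}.$$
Jensen's inequality and the Schur product theorem yield
$$GMM\ \succeq\ \frac{g(u)g(v)}D\cdot I\cdot\Big(1+\frac I{nD}\Big)^n .$$
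Take $w(x)=e^2g(x)\|x\|_1$. The bound follows from the product rule and the triangle inequality. $\Box$

**Proof of Theorem 1:** Let $S$ be the set of all $(x,y)$ with $y(f(x)+b)\ge1$. If at most one label occurs in $S$, take $h=\pm w$. Otherwise $|b|\le\sqrt B$, because $|f|\le\sqrt B$. Write $L=\log(B\Gamma D)$.

*Step 1: few centers.* We use the perceptron argument. Start from $g=0$. While some $(z,y)\in S$ has $y\,g(z)<1$, add $y(K(z,\cdot)+1)$ to $g$. In the feature space of $K+1$, each step increases the squared norm of the weight vector by at most 4. It increases the inner product with $(f,b)$ by at least 1. After $N$ steps, $N^2\le4N\cdot2B$. Hence the process stops with $N\le8B$ and
$$g(x)=b'+\sum_{j=1}^Ny_jK(z_j,x),\qquad |b'|\le N,\qquad y\,g(x)\ge1\ \text{ on }S .$$

*Step 2: bounded scales and Lipschitz maps.* Let $s_1=(16N)^2$. Then
$$(1-e^{-1})\,\mu\big((s_1,\infty)\big)\le1-G(1/s_1)\le\frac1{16N}.$$
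Discarding this part of $\mu$ changes $g$ by at most $1/8$.

Next replace each $T_i$ by its piecewise linear interpolant on a grid of mesh $\eta=1/\lceil(256N^2)^2D\Gamma\rceil$. Each $T_i$ moves by at most $\sqrt{\Gamma\eta}$, so distances change by at most $2\sqrt{D\Gamma\eta}$. The function $t\mapsto e^{-st^2}$ is $\sqrt s$-Lipschitz. Thus $g$ changes by at most $32N^2\sqrt{D\Gamma\eta}\le1/8$.

The new maps are $\Lambda$-Lipschitz, where $\Lambda=\sqrt{\Gamma/\eta}$. Define $\Delta_j$ using these maps, and set $M=\max(D,16N\Lambda)$. Then $\log M=O(L)$.

*Step 3: one ratio for each scale.* Let $s_0=1/(4D\Lambda^2)$. For $s\le s_0$ we have $s\Delta_j\le1$. A Taylor expansion therefore approximates the part of $g$ coming from $[0,s_0]$, within $1/8$, by some $P_0\in\mathcal P_{O(\log B)}$.

Cover $(s_0,s_1]$ by $J=O(L)$ disjoint intervals $(\sigma_a,2\sigma_a]$ with $\sigma_a<s_1$, and omit those of zero mass. If the $a$-th interval has mass $\mu_a$, it contributes $\mu_aF^{(a)}$ to $g$. Here $F^{(a)}$ has the form required in Theorem 2, for the $M$-Lipschitz maps $\sqrt{\sigma_a}\,T_i$. Apply Theorem 2 with $\epsilon=1/16$ to obtain $P^{(a)}$ and $Q^{(a)}$. Since $\sum_a\mu_a\le1$, the function
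$$\tilde g=b'+P_0+\sum_a\mu_a\frac{P^{(a)}}{Q^{(a)}}$$
differs from the original $g$ by at most $4\cdot\frac18$. So $y\,\tilde g(x)\ge1/2$ on $S$.

*Step 4: clearing denominators.* The function $P^*=2\tilde g\prod_aQ^{(a)}$ lies in $\mathcal P_n$ with $n=O(JL\log^4B)$, and $yP^*(x)\ge1$ on $S$. Put $h=wP^*$. Then $y\,h(x)\ge1$ on $S$, and Lemma 1 gives
$$\log\|h\|^2_{GMM}=O\big(n\log(MDn)\big)=O(JL^2\log^4B).$$
This is (3). For $G(t)=e^{-t}$, only one interval has positive mass. $\Box$

## 3 Comparisons in the Other Direction

The loss in Theorem 1 cannot be made polynomial, even by replacing GMM with another kernel.

**Theorem 3.** *Let $K_0$ be any kernel on $\mathcal X$ with $K_0(x,x)\le1$.*

*(a) For $1\le q\le D$, there are a dataset $S$ and a kernel $K=\exp(-\frac12\sum_i\gamma_i(u_i-v_i)^2)$ with $\gamma_i\in\{0,1\}$ such that*
$$B_K(S)\le3^q,\qquad B_{K_0}(S)\ge\binom Dq .$$

*(b) There is a dataset $S$ of unit vectors such that, for the ordinary RBF kernel with $\gamma=4^D$,*
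$$B_{RBF}(S)\le3^D,\qquad B_{GMM}(S)\ge\frac{2^{D(D+1)/2}}{2\cdot D!}.$$

*(c) There are a dataset $S$ and a vector $a\in\{0,1\}^D$ such that, for $K=\exp(-\langle a,u-v\rangle^2)$,*
$$B_K(S)\le2(D+1),\qquad B_{K_0}(S)\ge2^D-1 .$$

Taking $D=3^q$ in (a) shows that every fixed kernel must lose $\exp(\Omega(\log^2(B\Gamma D)))$. Thus GMM is optimal among all tuning-free kernels, up to the power of the logarithm. By (b), GMM can lose this much against a single tuned bandwidth. By (c), Theorem 1 cannot be extended to linear maps that mix the features, whatever fixed kernel is used.

Parts (a) and (c) apply the standard orthogonality argument for margins (see [7]). The parities in (a) also rule out a polynomial bound for statistical query algorithms [3].

While GMM loses at most a quasi-polynomial factor to the best-tuned RBF kernel, it can gain an exponential one.

**Theorem 4.** *For $D\ge4$, let*
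$$S=\big\{(x,\operatorname{sign}\sin(2Dx_1)):\ \|x\|_2=1,\ |\sin(2Dx_1)|\ge\tfrac12\big\}.$$
*Then $B_{GMM}(S)=O(D^6)$. Every continuous rotation-invariant kernel $K$ on the sphere with $K(x,x)\le1$ has $B_K(S)\ge2^D/100$. This includes the RBF kernel for every $\gamma$.*

The label is computed by a decision tree with $O(D)$ leaves on one feature. Oscillating functions of one projection are familiar hard examples [6, 21], and the proof follows that line.

**Proof of Theorem 3:** We first record a dual bound. Let $x,x'$ be independent with a common distribution. Let $\xi$ be a bounded function with $E\xi(x)=0$ that vanishes outside the dataset and has the sign of the label on it. If $y(f+b)\ge1$ on $S$, then $E[\xi f]\ge E|\xi|$. Cauchy–Schwarz in the feature space gives
$$B_K(S)\ge\frac{(E|\xi|)^2}{E[\xi(x)\xi(x')K(x,x')]}. \tag{9}$$

(a) Let $x$ be uniform on $\{\pm1\}^D$, and let $\xi_A(x)=\prod_{i\in A}x_i$. Bessel's inequality, applied to the feature map of $K_0$, gives
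$$\sum_AE[\xi_A(x)\xi_A(x')K_0(x,x')]\le1. \tag{10}$$
So the term of some $A$ with $|A|=q$ is at most $1/\binom Dq$. Label the cube by $\xi_A$ and apply (9).

For the upper bound, take $\gamma_i=1$ on $A$ and $\gamma_i=0$ elsewhere. For a kernel on $\{\pm1\}$ with unit diagonal and off-diagonal value at most $e^{-2}$, the identity function has squared norm at most $2/(1-e^{-2})<3$. The product rule gives $B_K(S)\le3^q$.

(b) Take the unit vectors proportional to $(2^{-i}\sigma_i)_{i\le D}$, $\sigma\in\{\pm1\}^D$, with labels $\xi=\prod_i\sigma_i$. At $\gamma=4^D$, the RBF kernel is a product of $D$ kernels of the kind just considered. Hence $B_{RBF}(S)\le3^D$.

Let $t_i=2^{-i}/(1-2^{-D})$ and $\delta=\sum_{i:\sigma_i\ne\sigma_i'}t_i$. Then
$$GMM=\frac{1-\delta}{1+\delta}=2\int_0^\infty e^{-\tau}e^{-\tau\delta}d\tau-1 .$$
For independent uniform $\sigma,\sigma'$,
$$E[\xi\xi'\,GMM]=2\int_0^\infty e^{-\tau}\prod_i\frac{1-e^{-\tau t_i}}2\,d\tau\le2\cdot D!\prod_i\frac{t_i}2\le2\cdot D!\;2^{-D(D+1)/2}.$$
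Now apply (9).

(c) By (9) and (10), some nonempty $A$ gives $B_{K_0}(S)\ge2^D-1$. Let $a$ be the indicator vector of $A$. The label $\xi_A$ is a function of $\langle a,x\rangle$, which takes at most $D+1$ values, spaced 2 apart. The Gram matrix of $e^{-(s-t)^2}$ on these values has off-diagonal row sums below $1/2$. Its least eigenvalue is therefore at least $1/2$, and interpolation gives $B_K(S)\le2(D+1)$. $\Box$

**Proof of Theorem 4:** The function $2\sin(2Dx_1)$ is $4D$ times a simple function. Lemma 1 with $n=1$ and $M=4D$ gives the upper bound.

For the lower bound, let $x$ be uniform on the sphere, and put
$$\psi(t)=\operatorname{sign}(\sin t)\,1\{|\sin t|\ge\tfrac12\},\qquad \xi(x)=\psi(2Dx_1).$$
Since $\psi$ is odd, $E\xi=0$. By Schoenberg's theorem [16], $K(u,v)=\sum_l a_lC_l(\langle u,v\rangle)$ with $a_l\ge0$ and $\sum_l a_l\le1$. Here the $C_l$ are the Gegenbauer polynomials normalized by $C_l(1)=1$. The Funk–Hecke formula gives
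$$E[\xi(x)\xi(x')K(x,x')]=\sum_la_l\big(E[\xi(x)C_l(x_1)]\big)^2 .$$

Let $\nu=D/2-1\ge1$. Gegenbauer's integral [19, §3.32] states that
$$E[e^{i\omega x_1}C_l(x_1)]=i^l\,\nu!\,(2/\omega)^\nu J_{\nu+l}(\omega),$$
with $\nu!$ defined by the gamma function. We have $|J_{\nu+l}|\le1$ and $\nu!\le\nu^\nu$. Hence, for integers $j\ge1$,
$$\big|E[e^{2iDjx_1}C_l(x_1)]\big|\le(2j)^{-\nu}. \tag{11}$$

Expand $\psi(t)=\sum_{j\ge1}b_j\sin(jt)$, where $\sum_j b_j^2\le2$. Termwise integration is valid because $x_1$ has a bounded density. By (11) and Cauchy–Schwarz,
$$|E[\xi(x)C_l(x_1)]|\le2^{-\nu}\sum_j\frac{|b_j|}j\le2\cdot2^{-\nu}.$$
Therefore
$$E[\xi(x)\xi(x')K(x,x')]\le16\cdot2^{-D}. \tag{12}$$

Similarly, $|\psi(t)|=\frac23+\sum_{j\ge1}b_j'\cos(2jt)$ with $\sum_j(b_j')^2=\frac49$. Using (11) with $l=0$,
$$E|\xi|\ge\frac23-\sum_j\frac{|b_j'|}{4j}\ge\frac23-\frac{\pi}{6\sqrt6}>\frac25 .$$
Now (9) gives $B_K(S)\ge2^D/100$. $\Box$

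## 4 Hashing for Linearizing All Tuned Kernels at Once

The experiments in [11] also compare GCWS with normalized random Fourier features (NRFF). NRFF maps a unit vector $x$ to the normalization of $(\cos(\sqrt\gamma\langle r_j,x\rangle+\omega_j))_{j\le k}$, where the $r_j$ are standard Gaussian vectors and the $\omega_j$ are uniform phases. The comparison of the two kernels carries over to these linearizations.

Take $k$ independent GCWS samples, and map each pair $(i^*,t^*)$ to $\pm1$ by an independent random function. Let $Z(x)$ be the vector of these signs divided by $\sqrt k$. It is a unit vector stored in $k$ bits, and $E\langle Z(u),Z(v)\rangle=GMM(u,v)$.

**Theorem 5.** *(a) Let $K$, $f$, $b$ and $B^*$ be as in Theorem 1. Fix $m$ examples with $y(f(x)+b)\ge1$, and let $k\ge72(B^*)^2\log(m/\delta)$. With probability at least $1-\delta$, there is a vector $\beta$ with $\|\beta\|_2\le6B^*$ and $y\langle\beta,Z(x)\rangle\ge1$ on all the examples.*

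*(b) Let $S$ be the dataset of Theorem 4. For every $\gamma$ and every $k$, with probability at least $1-\delta$, the linear SVM on NRFF has inverse squared margin at least $\delta\,2^D/100$ on $S$.*

In (a) the hashed data do not depend on the tuned kernel, so they need to be computed only once. On the dataset of Theorem 4, the proof of (a) applies with $B^*=O(D^6)$. Polynomially many GCWS samples then give an inverse-polynomial margin. Part (a) is the usual preservation of margins by random maps (see [4]), applied to Theorem 1.

**Proof of Theorem 5:** (a) Run the process of Step 1 in the proof of Theorem 1 on the examples, with the kernel GMM, no offset, and comparison function $h$. Each step now increases the squared norm by at most 3. We obtain
$$g=\sum_{j=1}^Ny_j\,GMM(z_j,\cdot),\qquad N\le3B^*,$$
with $y\,g(x)\ge1$ on the examples.

Put $\beta=2\sum_jy_jZ(z_j)$, so that $\|\beta\|_2\le6B^*$. For fixed $x$, the quantity $\langle\beta,Z(x)\rangle$ is an average of $k$ independent variables in $[-2N,2N]$ with mean $2g(x)$. By Hoeffding's inequality, an example fails with probability at most $e^{-k/(8N^2)}\le\delta/m$. A union bound proves (a).

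(b) Let $\hat K$ be the random kernel given by NRFF. Its expectation is continuous and rotation-invariant, with unit diagonal. By (12), the nonnegative random variable $E_{x,x'}[\xi(x)\xi(x')\hat K(x,x')]$ has mean at most $16\cdot2^{-D}$. Apply Markov's inequality and then (9). $\Box$

## 5 Conclusion

The GMM kernel is never more than quasi-polynomially worse in margin than the best-tuned RBF kernel, and it can be exponentially better. The first statement remains true when the RBF kernel may select, rescale and transform each feature separately. No fixed kernel can achieve a polynomial loss against that class, and none can achieve a subexponential loss once the tuning may mix features.

These are worst-case structural results, and their constants are far too large to predict accuracy on a particular dataset. Two questions remain. The best power of $\log(B\Gamma D)$ in the exponent of (3) lies between 2 and 7, and we have not determined it. Also, Theorem 1 controls which examples violate the margin but not by how much, so it does not compare hinge losses on nonseparable data.
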